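# ON FINITE CONVERGENCE OF PERTURBED METHODS FOR THE CONVEX FEASIBILITY PROBLEM: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Moledo showed that a Fejér monotone, linearly convergent algorithm solves a strictly feasible system of convex inequalities in $\mathbb R^n$ in finitely many steps when the inequalities are tightened by parameters $\varepsilon_k$ decreasing to zero. Their main theorem requires that the rate be stable under the tightening and that $\sum\varepsilon_k=\infty$. We prove this theorem, and its companion for rates which may approach one, directly from the definition of a convex function. No subgradients, projections, continuity or compactness are used.

## 1. Introduction

Given convex functions $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, the Convex Feasibility Problem asks for a point $x$ such that

$$g_i(x)\le 0\qquad(1\le i\le m).\tag{1}$$

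Large systems of this kind are commonly treated by iterative methods, such as the row-action methods surveyed in [4]. Their iterates may approach the solution set without ever entering it. When some point satisfies all the inequalities strictly, a remedy used in [5], [6], [8] is to apply the $k$-th step to the tightened system

$$g_i(x)+\varepsilon_k\le 0\qquad(1\le i\le m),\tag{2}$$

where $\varepsilon_k$ decreases slowly to zero. Iusem and Moledo [9] justified this remedy for any algorithm which is Fejér monotone and has a linear rate depending suitably on the perturbation. Our purpose is to simplify their proof.

The argument in [9] is by contradiction. At each iteration it selects a violated constraint, a subgradient of that constraint, and the solution of (2) nearest to the iterate. With these it bounds $\varepsilon_k$ by a multiple of the distance to that solution, which decays too fast. It rests on two theorems of convex analysis: subgradients exist, and they are uniformly bounded on compact sets [13, Theorems 23.4 and 24.7].

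Similar comparisons of $\varepsilon_k$ with a geometric sequence are made for particular methods in [3], [7], [10]. A second approach, followed in [1], [2], [11], adds up the decrements of the squared distance to an interior point. It can be very short, but those papers use the explicit form of the step. We know of no proof for the general algorithms of [9] other than the original one.

The proof below consists of one observation. Let $\pi_k$ be the product of the rates of the steps taken since (2) became strictly feasible. Then the $k$-th iterate is a convex combination of a solution of (2), with weight $1-\pi_k$, and a point of a fixed cube, with weight $\pi_k$. Hence

$$g_i(x^k)\le M\pi_k-\varepsilon_k$$

for a constant $M$, and under the hypotheses of either theorem of [9] the right hand side is negative for some $k$. The three selections, the two theorems on subgradients and the argument by contradiction all disappear, and no result is quoted in their place.

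Two ingredients are borrowed. The boundedness of the iterates and the contraction of their distances to the perturbed sets, recorded in (5) below, come from [9]. Prolonging a segment into a region where a convex function is bounded above is the classical device for proving that such functions are locally Lipschitz (see [12] and [13, Theorem 10.4]). What we add is to prolong by the factor $1/\pi_k$. The rate itself then becomes the weight in the convexity inequality, and no Lipschitz estimate is needed.

## 2. Convergence Results

We keep the setting of [9]. Denote by $\mathcal B$ the set of maps $g=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$ with convex components, by $C(g)$ the solution set of (1), and by $g+\varepsilon$ the map with components $g_i+\varepsilon$. Write $g\in\mathcal B^1$ if $C(g)$ is nonempty, and $g\in\mathcal B^2$ if it has nonempty interior. Norms and distances are Euclidean.

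An algorithm is a map $F:\mathcal B\times\mathbb R^n\to\mathbb R^n$, subject to two conditions.

**(a)** $\|F(g,x)-y\|\le\|x-y\|$ for all $g\in\mathcal B^1$, $x\in\mathbb R^n$, $y\in C(g)$.

**(b)** There is a function $\sigma:\mathcal B^2\to(0,1)$ such that $\operatorname{dist}(F(g,x),C(g))\le\sigma(g)\operatorname{dist}(x,C(g))$ for all $g\in\mathcal B^2$, $x\in\mathbb R^n$.

Fix $g\in\mathcal B$ and positive numbers $\varepsilon_0\ge\varepsilon_1\ge\cdots$ tending to zero. The perturbed algorithm is

$$x^0\in\mathbb R^n\ \text{arbitrary},\qquad x^{k+1}=F(g+\varepsilon_k,x^k).\tag{3}$$

It *converges finitely* if $x^k\in C(g)$ for some $k$.

The sets $C_k=C(g+\varepsilon_k)$ increase with $k$. So, given an index $K$ with $g+\varepsilon_K\in\mathcal B^2$, we may define for $k\ge K$

$$\lambda_k=\sigma(g+\varepsilon_k),\qquad \pi_k=\prod_{j=K}^{k-1}\lambda_j\in(0,1]\qquad(\pi_K=1).$$

**Lemma 1.** *If (a) and (b) hold and $g+\varepsilon_K\in\mathcal B^2$, then there is a constant $M$ such that*

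$$g_i(x^k)+\varepsilon_k\le M\pi_k\qquad(1\le i\le m,\ k\ge K).\tag{4}$$

**Proof.** Fix $y\in C_K$ and $r>\|x^K-y\|$. For all $k\ge K$,

$$\|x^k-y\|<r,\qquad \operatorname{dist}(x^k,C_k)<\pi_k r.\tag{5}$$

Indeed, both inequalities hold for $k=K$. The first passes from $k$ to $k+1$ by (a), since $y\in C_k$, and the second by (b), since $C_k\subset C_{k+1}$.

Let $M$ be the largest value of the functions $g_i+\varepsilon_K$ at the vertices of the cube $y+[-2r,2r]^n$. By convexity, they are at most $M$ on the whole cube.

By (5), $x^k=z+\pi_k v$ with $z\in C_k$ and $\|v\|<r$. The point $u=z+v=x^k+(1-\pi_k)v$ is within $2r$ of $y$, so it lies in the cube. Since $x^k=(1-\pi_k)z+\pi_k u$,

$$g_i(x^k)+\varepsilon_k\le(1-\pi_k)\underbrace{\big(g_i(z)+\varepsilon_k\big)}_{\le\,0}+\pi_k\underbrace{\big(g_i(u)+\varepsilon_k\big)}_{\le\,M}\le M\pi_k.\qquad\blacksquare$$

**Corollary 1.** *Under the hypotheses of Lemma 1, if $\varepsilon_k/\pi_k$ is unbounded, then algorithm (3) converges finitely.*

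**Proof.** Apply (4) at an index $k$ with $\varepsilon_k>M\pi_k$. $\blacksquare$

The main theorem concerns rates which stay away from one:

**(c₁)** There are $\hat\varepsilon>0$ and $\mu<1$ such that $g+\varepsilon\in\mathcal B^2$ and $\sigma(g+\varepsilon)\le\mu$ for $\varepsilon\in(0,\hat\varepsilon)$.

In [9] it is assumed that $\sigma(g+\varepsilon)=\sigma(g)$ for small $\varepsilon$, or that $\sigma(g+\varepsilon)$ is continuous at $\varepsilon=0$. Either assumption implies (c₁). In particular, the requirement $g+\varepsilon\in\mathcal B^2$ is already part of them, because $\sigma$ is defined only on $\mathcal B^2$. We write it out since, contrary to a remark in [9], it does not follow from $g\in\mathcal B^2$ alone: consider $g(x)=\max\{x,0\}$ on $\mathbb R$.

**Theorem 1** ([9, Theorem 1])**.** *Let $g\in\mathcal B^2$ and assume (a), (b) and (c₁). If $\sum_k\varepsilon_k=\infty$, then algorithm (3) converges finitely.*

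**Proof.** Take $K$ with $\varepsilon_K<\hat\varepsilon$. Then $\pi_k\le\mu^{k-K}$, so $\sum\pi_k$ converges while $\sum\varepsilon_k$ diverges. Hence $\varepsilon_k/\pi_k$ is unbounded, and Corollary 1 applies. $\blacksquare$

The proof needs only that $\varepsilon_k/\mu^k$ be unbounded, so $\varepsilon_k=(k+1)^{-p}$ is admissible for every $p>0$. This can also be read from the estimates in [9], and summable perturbations of this type are the subject of [10].

The second theorem of [9] lets the rates approach one, in exchange for a stronger condition on the perturbations:

**(c₂)** There is $\hat\varepsilon>0$ such that $g+\varepsilon\in\mathcal B^2$ and $\sigma(g+\varepsilon)\le1-\varepsilon$ for $\varepsilon\in(0,\hat\varepsilon)$.

**Theorem 2** ([9, Theorem 2])**.** *Let $g\in\mathcal B^2$ and assume (a), (b) and (c₂). If $\varepsilon_k<1$ for all $k\ge1$ and*

$$\lim_{k\to\infty}\frac1{\varepsilon_k}\prod_{j=1}^k(1-\varepsilon_j)=0,\tag{6}$$

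*then algorithm (3) converges finitely.*

**Proof.** Take $K\ge1$ with $\varepsilon_K<\hat\varepsilon$. For $j\ge K$ we have $\lambda_j\le1-\varepsilon_j\le1-\varepsilon_{j+1}$, so $\pi_k\le\prod_{j=K+1}^{k}(1-\varepsilon_j)$. This product differs from the one in (6) by a fixed positive factor. Hence $\pi_k/\varepsilon_k\to0$, and Corollary 1 applies. $\blacksquare$

Both theorems are now proved. We close with a by-product which is not stated in [9]: the algorithm comes to rest even if no stopping test is applied.

**Corollary 2.** *Under the hypotheses of Corollary 1, and so under those of either theorem, $\{x^k\}$ is eventually constant, and its final value satisfies all the inequalities (1) strictly.*

**Proof.** Fix $k\ge K$ with $\delta=\varepsilon_k-M\pi_k>0$, and take $y$, $r$, $z$ as in the proof of Lemma 1. Since $y,z\in C_j$ for all $j\ge k$, condition (a) gives $\|x^l-y\|<r$ and $\|x^l-z\|<\pi_kr$ for every $l\ge k$. The last paragraph of that proof therefore applies with $x^l$ in place of $x^k$, and yields $g_i(x^l)\le-\delta$ for all $i$.

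Now choose $l\ge k$ with $\varepsilon_l\le\delta$. For every $j\ge l$ we have $x^l\in C_j$, so (a), with both points equal to $x^l$, gives $F(g+\varepsilon_j,x^l)=x^l$. $\blacksquare$

## References

[1] Bauschke, H.H., Tung, T.T., *Finite convergence of a generalized perceptron algorithm*. arXiv:2604.22265 (2026).

[2] Bauschke, H.H., Wang, C., Wang, X., Xu, J., *On the finite convergence of a projected cutter method*. J. Optim. Theory Appl. 165: 901-916 (2015).

[3] Behling, R., Bello-Cruz, Y., Iusem, A.N., Liu, D., Santos, L.-R., *A finitely convergent circumcenter method for the convex feasibility problem*. SIAM J. Optim. 34: 2535-2556 (2024).

[4] Censor, Y., *Row-action methods for huge and sparse systems and their applications*. SIAM Rev. 23: 444-466 (1981).

[5] De Pierro, A.R., Iusem, A.N., *A finitely convergent "row-action" method for the convex feasibility problem*. Appl. Math. Optim. 17: 225-235 (1988).

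[6] Fukushima, M., *A finitely convergent algorithm for convex inequalities*. IEEE Trans. Automat. Control 27: 1126-1127 (1982).

[7] Guigues, V., Behling, R., Henarejos, A.W., *Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination*. arXiv:2610.13713 (2026).

[8] Iusem, A.N., Moledo, L., *A finitely convergent method of simultaneous subgradient projections for the convex feasibility problem*. Matemática Aplicada e Computacional 5: 169-184 (1986).

[9] Iusem, A.N., Moledo, L., *On finitely convergent iterative methods for the convex feasibility problem*. Bol. Soc. Brasil. Mat. 18, 2: 11-18 (1987).

[10] Kolobov, V.I., Reich, S., Zalas, R., *Finitely convergent iterative methods with overrelaxations revisited*. arXiv:2102.00471 (2021).

[11] Kolobov, V.I., Reich, S., Zalas, R., *Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems*. Math. Program. 194: 1163-1183 (2022).

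[12] Roberts, A.W., Varberg, D.E., *Another proof that convex functions are locally Lipschitz*. Amer. Math. Monthly 81: 1014-1016 (1974).

[13] Rockafellar, R.T., *Convex Analysis*. Princeton University Press (1970).
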